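\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\1{\mathbf{1}}
\def\bPhi{\overline{\Phi}}
\def\id{\mathrm{id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title[Perfect classification in Gaussian copula models]{Perfect classification in Gaussian copula models: a Kakutani--Feldman--H\'ajek theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when two distributions with Gaussian copulas and class-specific marginals can be classified without error as the dimension grows. The marginals need only be continuous and mutually absolutely continuous. The criterion is the divergence of an explicit sum of two terms: a Kakutani series measuring differences in marginal shape, and the Feldman--H\'ajek divergence between two Gaussian laws. If the sum stays bounded, the two classes are equivalent. We also characterize the copulas for which this criterion is valid. They include the copula of fractional Gaussian noise for every Hurst index, and only one class needs to have such a copula. In finite dimensions, the same sum gives the Hellinger distance between the classes up to constants free of the dimension.
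\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\subsection{Background}

Let $Y$ be uniform on $\{0,1\}$, let $X=(X_1,X_2,\dots)$ be a sequence of features, and let $P^y$ be the law of $(X|Y=y)$. Denote by $R_d^*$ the Bayes risk for predicting $Y$ from the first $d$ features. It decreases with $d$, and it tends to zero exactly when $P^0$ and $P^1$ are mutually singular. One then speaks of \emph{perfect classification} \cite{BCT,DH}.

Let $F_{i|y}$ be the distribution of $X_i$ in class $y$. We assume throughout that $F_{i|0}$ and $F_{i|1}$ are continuous and mutually absolutely continuous. Put $\alpha_{i|y}=\Phi^{-1}\circ F_{i|y}$ and $\alpha_y(x)=(\alpha_{i|y}(x_i))_{i\ge1}$. The classes have Gaussian copulas if
\begin{equation}
(\alpha_1(X)|Y=1)\sim N(0,\Sigma),\qquad (\alpha_0(X)|Y=0)\sim N(0,\Sigma')
\label{eq:model}
\end{equation}
for correlation matrices $\Sigma$ and $\Sigma'$.

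Semiparametric discriminant analysis \cite{HZL,LJ,MZ} requires one transformation to make both classes Gaussian. Zhao and Wegkamp \cite{ZW} removed this requirement and studied (\ref{eq:model}) with $\Sigma'=\Sigma$. In dimension $d$, with $\Omega=\Sigma^{-1}$, they wrote the log density ratio as
\begin{equation}
-\frac12(\alpha_0+\alpha_1)^T(\Omega-I)(\alpha_0-\alpha_1)+\sum_{i\le d}\log\frac{f_{i|0}}{f_{i|1}},
\label{eq:ZW}
\end{equation}
and they estimated both terms under sparsity assumptions. Their results concern the excess over the Bayes risk. This paper concerns the Bayes risk itself. Without sparsity, when does (\ref{eq:ZW}) have a finite limit, and when do many small differences between the classes add up to perfect classification?

\subsection{Limitation of the existing results}

Two classical theorems answer this question in special cases. If the features are independent, Kakutani's theorem \cite{Kak} says that the classes are equivalent or singular according as the sum of the squared marginal Hellinger distances converges or diverges. If the marginals are Gaussian, the Feldman--H\'ajek theorem \cite{Fel,Haj} gives the same dichotomy, with a criterion in terms of means and covariances.

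For non-Gaussian functional data, sufficient conditions for perfect classification were given by Dai, M\"uller and Yao \cite{DMY} for independent scores. The closest work to ours is that of Huang and Ruppert \cite[Theorem~3]{HR}, who give sufficient conditions for scores with Gaussian copulas. In the other direction, the theorems of Ramer and Kusuoka (see \cite{Ram} and \cite[Chapter~6]{Bog}) give sufficient conditions for a nonlinear image of a Gaussian measure to be absolutely continuous, under differentiability assumptions on the map. The criterion of Kabanov, Liptser and Shiryaev \cite{KLS} is necessary and sufficient, but it leaves a random series to be analyzed. We know of no explicit necessary and sufficient condition for (\ref{eq:model}).

Neither classical theorem carries over as it stands. Gaussian shifts show that the marginal Hellinger series gives the wrong answer whenever $\Sigma$ or its inverse is unbounded. Moreover, for an equicorrelated copula the two classes can be neither equivalent nor singular (Proposition~\ref{prop:outside}).

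\subsection{Proposed research}

The answer is easiest to state for well-conditioned copulas. Write $H$ for the Hellinger distance.

\begin{theorem}
\label{thm:intro}
Suppose that $\Sigma$ and $\Sigma'$ are bounded and boundedly invertible on $\ell^2$. Then $P^0$ and $P^1$ are equivalent if
\[
\sum_i H^2(F_{i|0},F_{i|1})+\sum_{i,j}(\Sigma_{ij}-\Sigma'_{ij})^2<\infty,
\]
and they are singular otherwise.
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf_intro}.
\end{proof}

Our main result, Theorem~\ref{thm:main}, removes the conditioning assumptions. On the normal score scale, we split each marginal difference into location, scale and a remainder that we call shape. Dependence can hide or amplify differences in location and scale, and the Feldman--H\'ajek theorem says when it does. We show that differences in shape obey Kakutani's criterion as if the features were independent, even when the correlations decay as slowly as $1/\log|i-j|$. This requires two assumptions on $\Sigma$ and none on $\Sigma'$, and we prove that both assumptions are necessary. No smoothness, moment or sparsity conditions are imposed. All results are about the population problem; we do not study rates in the size of a training sample.

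\subsection{Outline of the paper}

Section~\ref{sec:main} constructs the criterion and states the main theorem and its consequences. Sections~\ref{sec:finite} and \ref{sec:infinite} treat summable and non-summable differences in shape. The proofs for Sections~\ref{sec:intro}--\ref{sec:infinite} are in Sections~\ref{sec:pf_intro}--\ref{sec:pf_infinite}, in the same order. The appendix records elementary Gaussian estimates.

\subsection{Conventions and notations}

The standard normal law, density and distribution function are $\gamma$, $\phi$ and $\Phi$. We put $\bPhi=1-\Phi$ and $\omega(z)=1+|z|$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $T_\#P$ for the image of $P$ under $T$. The letters $C,c$ denote positive absolute constants unless stated otherwise.

The leading $d\times d$ section of $\Sigma$ is $\Sigma_d$. All sections of $\Sigma$ and $\Sigma'$ are assumed invertible, with inverses $\Omega_d$ and $\Omega_d'$. The sequence $Z$ has law $\gamma_\Sigma=N(0,\Sigma)$. For matrices, $\circ$ is the entrywise product and $\|\cdot\|$ is the operator norm. Schur's inequality states that $\|M\circ N\|\le\|M\|\max_iN_{ii}$ for positive semidefinite $M,N$.

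An increasing bijection $T$ of $\RR$ is \emph{regular} if $T_\#\gamma$ is equivalent to $\gamma$. Regular maps form a group, are locally absolutely continuous, and satisfy $0<T'<\infty$ almost everywhere. A sequence of maps acts on $\RR^\NN$ coordinatewise.

We use three classical results.
\begin{itemize}
\item[(FH)] Two Gaussian laws on $\RR^\NN$ are equivalent if the Kullback--Leibler divergences between their $d$-dimensional marginals are bounded, and singular otherwise. If $\Sigma'$ is bounded and boundedly invertible, then $N(\mu,K)$ is equivalent to $N(0,\Sigma')$ exactly when $\mu\in\ell^2$, $K-\Sigma'$ is Hilbert--Schmidt, and $K$ is boundedly invertible \cite{Bog,Fel,Haj}.
\item[(KLS)] Let $P,Q$ be laws on $\RR^\NN$ with equivalent finite-dimensional marginals. Let $\eta_i$ be the squared Hellinger distance between their conditional laws of $x_i$ given $x_{<i}$. Then $Q\ll P$ if and only if $Q(\sum\eta_i<\infty)=1$, and $Q\perp P$ if and only if this probability is zero \cite{KLS}, \cite[Section~VII.6]{Shi}.
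\item[(L)] For an adapted sequence $0\le\xi_i\le1$, the series $\sum\xi_i$ and $\sum\EE[\xi_i|\mathcal F_{i-1}]$ almost surely converge or diverge together (L\'evy; see \cite[Section~VII.5]{Shi}).
\end{itemize}

\section{Construction of the criterion and summary of results}
\label{sec:main}

\subsection{The shape part}

Replacing $X$ by $\alpha_0(X)$ loses no information. After this replacement,
\[
P^0=\gamma_{\Sigma'},\qquad P^1=T_\#\gamma_\Sigma,
\]
where $T_i$ is the regular map that carries $\gamma$ to the law of $(\alpha_{i|0}(X_i)|Y=1)$. Thus $\alpha_{i|0}(X_i)=T_i(\alpha_{i|1}(X_i))$ almost surely. Every sequence of regular maps can arise in this way. For a regular map $T$ of $\RR$, let
\[
\kappa(T)=\inf_{m\in\RR,\ \sigma>0}H^2\big(T_\#\gamma,N(m,\sigma^2)\big).
\]
We call $\sum_{i\le d}\kappa(T_i)$ the \emph{shape part}. It vanishes in the models of \cite{HZL,LJ,MZ}.

\subsection{The Gaussian part}

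We approximate a regular map $T$ by a truncated least squares line. First standardize it:
\[
\rho=\frac{T(1)-T(-1)}2,\qquad T^\circ=\frac{T-T(0)}{\rho},\qquad h=T^\circ-\id.
\]
Then define
\begin{equation}
a_j=\int z^jh(z)\1\{\omega(z)|h(z)|\le1\}\,d\gamma(z),\qquad A(z)=T(0)+\rho\,\{a_0+(1+a_1)z\}.
\label{eq:A}
\end{equation}
We have $|a_1|\le\int|z|/(1+|z|)\,d\gamma<1/2$, so $A$ is increasing. We call it the \emph{affine approximation} of $T$. If $B$ is affine and increasing, the affine approximation of $BT$ is $BA$.

Let $A_i(z)=\mu_i+s_iz$ be the affine approximation of $T_i$, and let $\Gamma=A_\#\gamma_\Sigma$. This is the Gaussian law with mean $\mu$ and covariance $K=(s_is_j\Sigma_{ij})$. The \emph{Gaussian part} is the Kullback--Leibler divergence of $\Gamma$ from $\gamma_{\Sigma'}$ on the first $d$ coordinates. Our criterion is the sum of the two parts:
\begin{equation}
D_d=\sum_{i\le d}\kappa(T_i)+\frac12\Big[\mu_{\le d}^T\Omega_d'\mu_{\le d}+\operatorname{tr}(\Omega'_dK_d)-d-\log\det(\Omega'_dK_d)\Big].
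\label{eq:D}
\end{equation}
Both parts are nonnegative and nondecreasing in $d$.

\subsection{The dichotomy, and discussion}

\subsubsection{Collection of assumptions}

The first assumption prevents dependence from amplifying differences in shape. The second prevents it from hiding them.

\begin{assumption}
\label{ass:1}
$\sup_d\|\Omega_d\circ\Sigma_d\circ\Sigma_d\|\le\Lambda$ for some $\Lambda<\infty$.
\end{assumption}

\begin{assumption}[Borel--Cantelli property]
\label{ass:2}
If $B_i\subset\RR$ are Borel sets with $\sum\gamma(B_i)=\infty$, then almost surely $Z_i\in B_i$ for infinitely many $i$.
\end{assumption}

Assumption~\ref{ass:1} implies $[\Omega_d]_{ii}\le\Lambda$, and hence $\operatorname{Var}(Z_i|Z_{<i})\ge1/\Lambda$. Both assumptions can be checked from the correlations.

\begin{proposition}
\label{prop:check}
\leavevmode
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:1} holds if $\sup_d\|\Omega_d\|<\infty$. It also holds if $\sup_d\|\Sigma_d\|$ and $\sup_{i\le d}[\Omega_d]_{ii}$ are finite, the latter supremum being over both $i$ and $d$.
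\item[(b)] Assumption~\ref{ass:2} holds if, for some $M<\infty$,
\begin{equation}
\sup_i\sum_j\exp(-M/|\Sigma_{ij}|)\le M.
\label{eq:berman}
\end{equation}
In particular, it holds if the rows of $\Sigma$ are bounded in $\ell^p$ for some $p<\infty$.
\item[(c)] If $\Sigma_{ij}=r_{|i-j|}$ with $r_n$ nonincreasing, then Assumption~\ref{ass:2} holds if and only if $r_n\log n$ is bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec:pf_check}.
\end{proof}

The threshold $1/\log n$ is familiar from Gaussian extreme value theory, where the sets $B_i$ are half-lines \cite{Ber,MY,PQ}. Here we need arbitrary Borel sets.

\subsubsection{The main theorem}

\begin{theorem}
\label{thm:main}
Suppose that $\Sigma$ satisfies Assumptions~\ref{ass:1} and \ref{ass:2}. Then the following hold for every $\Sigma'$ and all marginals.
\begin{enumerate}
\item[(a)] If $D_d$ is bounded, then $P^0$ and $P^1$ are equivalent. The log density ratio converges almost surely to a finite limit, and $\lim_dR_d^*>0$.
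\item[(b)] If $D_d\to\infty$, then $P^0$ and $P^1$ are singular, and $R_d^*\to0$.
\end{enumerate}
Conversely, let $\Sigma$ be any correlation matrix such that \textup{(a)} and \textup{(b)} hold with $\Sigma'=\Sigma$ for all marginals. Then $\Sigma$ satisfies both assumptions.
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf_main}.
\end{proof}

The assumptions are therefore necessary already in the common copula model of \cite{ZW}. The theorem also has a finite-dimensional form. For Gaussian laws, formulas of this kind are given in \cite{DMR}.

\begin{corollary}
\label{cor:finite}
Consider the model (\ref{eq:model}) with $d$ features. Suppose that $\|\Sigma^{-1}\circ\Sigma\circ\Sigma\|\le\Lambda$ and that (\ref{eq:berman}) holds. Then, for every $\Sigma'$ and all marginals,
\[
c\min\{1,D_d\}\le H^2(P^0,P^1)\le C\min\{1,D_d\},
\]
where $c,C>0$ depend only on $\Lambda$ and $M$.
\end{corollary}

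\begin{proof}
See Section~\ref{sec:pf_cor}. The proof does not give numerical values of $c$ and $C$.
\end{proof}

Recall that $H^2/2\le1-2R_d^*\le H$. Along any sequence of such problems with $\Lambda$ and $M$ fixed, the Bayes risk thus tends to $1/2$ if and only if $D_d\to0$.

Outside the two assumptions the criterion fails, but the bare dichotomy may survive. Call $\Sigma$ \emph{minimal} if no $Z_i$ lies in the closed linear span of the other coordinates.

\begin{proposition}
\label{prop:outside}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Sigma$ is minimal and $Z$ has a trivial tail $\sigma$-field, then $P^0$ and $P^1$ are equivalent or singular, for every $\Sigma'$ and all marginals.
\item[(b)] Suppose that $\Sigma$ is not minimal, or that $\Sigma_{ij}=1/2$ for all $i\neq j$. Then, with $\Sigma'=\Sigma$, there are marginals for which $P^0$ and $P^1$ are neither equivalent nor singular.
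\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec:pf_outside}.
\end{proof}

\subsection{Case study: long memory and antipersistence}

Let $Z$ be fractional Gaussian noise with Hurst index $\theta\in(0,1)$. Its correlations decay polynomially, so Assumption~\ref{ass:2} holds. Its spectral density is comparable to $|\lambda|^{1-2\theta}$ on $[-\pi,\pi]$. For $\theta\ge1/2$ this density is bounded below, so $\|\Omega_d\|$ is bounded. For $\theta<1/2$ it is bounded above and has an integrable reciprocal. Then $\|\Sigma_d\|$ is bounded, and so is $[\Omega_d]_{ii}$ by Kolmogorov's interpolation formula.

Theorem~\ref{thm:main} therefore applies for every $\theta$, although $\Sigma$ is well-conditioned only for $\theta=1/2$. The Hurst index enters the criterion through the Gaussian part alone. In particular, $\sum\kappa(T_i)=\infty$ gives perfect classification however long the memory is.

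\section{Detailed study of a summable shape part}
\label{sec:finite}

\subsection{Outline}

We show that $T_\#\gamma_\Sigma$ is equivalent to $\Gamma$ when the shape part is summable. A map with small $\kappa(T)$ can have arbitrary tails, and its derivative need not be square integrable. We therefore split it into a Lipschitz term that is small in $L^2$ and a rough term that is much smaller in $L^1$.

\subsection{Decomposition of a transformation function}

\begin{lemma}
\label{lem:hell}
Let $T$ be regular and $h=T-\id$.
\begin{enumerate}
\item[(a)] Suppose that $H^2(T_\#\gamma,\gamma)\le\varepsilon$ with $0<\varepsilon\le1/64$, and define $t$ by $\bPhi(t)=16\varepsilon$. Then
\[
\int_{-t}^t\big[\omega^2h^2+(\sqrt{T'}-1)^2\big]\,d\gamma\le C\varepsilon.
\]
\item[(b)] If $T(0)=0$, then for every $t\ge0$,
\[
H^2(T_\#\gamma,\gamma)\le C\Big[\bPhi(t)+\int_{-t}^t(\sqrt{T'}-1)^2\,d\gamma\Big].
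\]
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:split}
Let $T$ be regular with affine approximation $A$, and let $\varepsilon>\kappa(T)$. Then $H^2(T_\#\gamma,A_\#\gamma)\le C\varepsilon$. Moreover, $S=A^{-1}T$ can be written as $\id+W+R$, where $W$ is Lipschitz and orthogonal to $1$ and $z$ in $L^2(\gamma)$, and where for some Borel set $E$,
\[
\gamma(E^c)+\int(W^2+W'^2)\,d\gamma+\int_E\big(\omega|R|+|W'-\log S'|\big)\,d\gamma\le C\varepsilon.
\]
\end{lemma}

These lemmas are proved in Sections~\ref{sec:pf_hell} and \ref{sec:pf_split}.

\subsection{Equivalence to a Gaussian law}

\begin{theorem}
\label{thm:equiv}
If Assumption~\ref{ass:1} holds and $\sum\kappa(T_i)<\infty$, then $T_\#\gamma_\Sigma$ is equivalent to $\Gamma$. If Assumption~\ref{ass:1} fails, there are regular maps with $\sum\kappa(T_i)<\infty$ such that $T_\#\gamma_\Sigma$ is equivalent to no Gaussian law.
\end{theorem}

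\begin{proof}
See Section~\ref{sec:pf_equiv}.
\end{proof}

\section{Detailed study of a non-summable shape part}
\label{sec:infinite}

\subsection{Outline}

Under long memory, a sum of marginal test statistics can have a very large variance. We work with conditional laws instead. Under any Gaussian law the conditional variance of $x_i$ given the past is deterministic. If $T_\#\gamma_\Sigma$ is not singular to that law, this forces each $T_i$ to have nearly constant slope in the regions that $Z_i$ visits. The Borel--Cantelli property then turns this pathwise statement into a deterministic one.

\subsection{A test function for non-constant slope}

\begin{lemma}
\label{lem:test}
For each regular $T$ there is a Borel function $g:\RR\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $\kappa(T)\le C\int g\,d\gamma$.
\item[(b)] For all $\sigma_0,\delta\in(0,1]$, all $\sigma\in[\sigma_0,1]$ and all $m,\nu\in\RR$,
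\[
\int g\,dN(m,\sigma^2)\le C'H^2\big(T_\#N(m,\sigma^2),N(\nu,\sigma^2)\big)+\delta\int g\,d\gamma,
\]
where $C'$ depends only on $\sigma_0$ and $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Section~\ref{sec:pf_test}.
\end{proof}

\subsection{Singularity to every Gaussian law}

\begin{theorem}
\label{thm:sing}
Suppose that $\inf_i\operatorname{Var}(Z_i|Z_{<i})>0$ and that Assumption~\ref{ass:2} holds. If $\sum\kappa(T_i)=\infty$, then $T_\#\gamma_\Sigma$ is singular to every Gaussian law on $\RR^\NN$. For any $\Sigma$ that fails Assumption~\ref{ass:2}, there are regular maps with $\sum\kappa(T_i)=\infty$ such that $T_\#\gamma_\Sigma$ is not singular to $\gamma_\Sigma$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf_sing}.
\end{proof}

\section{Proofs for Section~\ref{sec:intro}}
\label{sec:pf_intro}

\subsection{Proof of Theorem~\ref{thm:intro}}

Theorem~\ref{thm:main} applies by Proposition~\ref{prop:check}. By (FH), the Gaussian part is bounded if and only if $\mu\in\ell^2$, $(s_i-1)\in\ell^2$ and $\Sigma-\Sigma'$ is Hilbert--Schmidt. Indeed, the diagonal of $K-\Sigma'$ is $(s_i^2-1)$. When this lies in $\ell^2$, the operator $K$ is boundedly invertible and $K-\Sigma$ is Hilbert--Schmidt.

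The conditions on $\mu$ and $s$ together say that $\sum H^2(A_{i\#}\gamma,\gamma)<\infty$. By Lemma~\ref{lem:split} and the triangle inequality, this series and $\sum\kappa(T_i)$ both converge if and only if $\sum H^2(T_{i\#}\gamma,\gamma)$ does. Finally, $H(T_{i\#}\gamma,\gamma)=H(F_{i|1},F_{i|0})$.
\qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:check}}
\label{sec:pf_check}

Part (a) follows from Schur's inequality.

\subsubsection{Part (b)}

Let $p_i=\gamma(B_i)$, ignoring indices with $p_i=0$. Take $i,j$ with $p_i\le p_j$, and put $r=|\Sigma_{ij}|$ and $p_{ij}=\PP(Z_i\in B_i,Z_j\in B_j)$. Gaussian hypercontractivity gives $p_{ij}\le(p_ip_j)^{1/(1+r)}$; see \cite[(1.8)]{CDP}. There are three cases.
\begin{itemize}
\item If $r\log(1/p_i)\le3M$, then $p_{ij}\le p_ip_jp_i^{-2r}\le e^{6M}p_ip_j$.
\item If $r>1/2$, then $p_{ij}\le p_j\le e^{2M}p_je^{-M/r}$.
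\item Otherwise $p_i^{1/3}\le e^{-M/r}$, and $p_{ij}\le(p_ip_j)^{2/3}\le p_je^{-M/r}$.
\end{itemize}
Choose finite sets $I_n\subset(n,\infty)$ with $1\le\sum_{i\in I_n}p_i\le2$, and let $N_n=\sum_{i\in I_n}\1\{Z_i\in B_i\}$. The three bounds and (\ref{eq:berman}) give $\sup_n\EE N_n^2<\infty$. We claim that every event $F\in\sigma(Z)$ satisfies
\begin{equation}
\liminf_n\EE[N_n\1_F]\ge\PP(F).
\label{eq:mix}
\end{equation}

By the $L^2$ bound, it suffices to treat $F\in\sigma(Z_{\le k})$. Let $v_i=(\Sigma_{1i},\dots,\Sigma_{ki})^T$, which tends to zero. Given $Z_i=z$, the vector $Z_{\le k}$ has law $N(zv_i,\Sigma_k-v_iv_i^T)$. Hence, for each $\delta>0$, there is $\theta>0$ such that $\PP(F|Z_i=z)\ge\PP(F)-\delta$ whenever $i$ is large and $|z|\|v_i\|\le\theta$. For large $i$ we also have
\[
\PP(|Z_i|\|v_i\|>\theta)\le\exp\big(-\theta^2/(2\|v_i\|^2)\big)\le\sum_{l\le k}\exp(-M/|\Sigma_{li}|),
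\]
which is summable in $i$. Summing over $I_n$ and letting $\delta\to0$ proves (\ref{eq:mix}).

Now let $F$ be the event that $Z_i\in B_i$ only finitely often. Then $N_n\1_F\to0$ almost surely, and in $L^1$ by uniform integrability. So $\PP(F)=0$.

\subsubsection{Part (c)}

Positive definiteness forces $r_n\ge0$. If $r_n\log n$ is bounded, then (\ref{eq:berman}) holds. Otherwise, restrict $n$ to a subsequence along which $r_n\log n\to\infty$. Put $r=r_n$ and define $u$ by $\bPhi(u)=1/n$, so that $ru^2\to\infty$.

As in \cite{MY}, compare a block of $n$ consecutive coordinates with $\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_i$, where the $\xi_i$ are independent standard normals. We have $\sqrt{1-r}\,(u+ru/4)\le u-ru/4$. By Slepian's inequality, the probability that the maximum of the block exceeds $u$ is at most
\[
n\bPhi(u+ru/4)+\bPhi(\sqrt r\,u/4)\le e^{-ru^2/4}+\bPhi(\sqrt r\,u/4)\to0.
\]
Choose disjoint blocks for which these probabilities are summable. Take $B_i=(u,\infty)$ on each block, with its own $u$, and $B_i=\emptyset$ elsewhere. Every block contributes $1$ to $\sum\gamma(B_i)$, yet almost surely $Z_i\in B_i$ only finitely often.
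\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pf_main}

If $\sum\kappa(T_i)=\infty$, the classes are singular by Theorem~\ref{thm:sing}. Otherwise $P^1$ is equivalent to $\Gamma$ by Theorem~\ref{thm:equiv}, and we apply (FH) to $\Gamma$ and $\gamma_{\Sigma'}$. The statements about the density ratio and $R_d^*$ follow by martingale convergence.

If Assumption~\ref{ass:2} fails, Theorem~\ref{thm:sing} gives a counterexample to (b). If Assumption~\ref{ass:1} fails, take the maps $T_i$ from Theorem~\ref{thm:equiv} and replace them by $A_i^{-1}T_i$. Their affine approximations are the identity, so with $\Sigma'=\Sigma$ the Gaussian part vanishes and $D_d$ is bounded. But $P^1$ is equivalent to no Gaussian law, which contradicts (a).
\qed

\subsection{Proof of Corollary~\ref{cor:finite}}
\label{sec:pf_cor}

Take any sequence of finite-dimensional problems that satisfy the hypotheses. Let $x_n$ and $y_n$ be their values of $H^2(P^0,P^1)$ and $\min\{1,D\}$, and join the problems as independent blocks.

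The resulting block diagonal matrix satisfies (\ref{eq:berman}). It also satisfies Assumption~\ref{ass:1}, because $\Omega_d\oplus0\preceq\Omega_{d+1}$ makes $\|\Omega_d\circ\Sigma_d\circ\Sigma_d\|$ nondecreasing in $d$. The criterion (\ref{eq:D}) is additive over blocks. Kakutani's theorem and Theorem~\ref{thm:main} therefore show that
\[
\sum x_n<\infty\quad\Longleftrightarrow\quad\sum y_n<\infty.
\]
If the lower bound failed for every $c$, there would be problems with $x_n<2^{-n}y_n$. Repeating the $n$th problem $\lceil1/y_n\rceil$ times would contradict the last display. The upper bound follows by exchanging $x_n$ and $y_n$.
\qed

\subsection{Proof of Proposition~\ref{prop:outside}}
\label{sec:pf_outside}

\subsubsection{Part (a)}

We adapt the classical argument for ergodic quasi-invariant measures. Suppose that $P=\gamma_{\Sigma'}$ and $Q=T_\#\gamma_\Sigma$ are not singular. By minimality, the conditional law of $x_{\le d}$ given $x_{>d}$ under $Q$ is equivalent to Lebesgue measure. The same is true under $P$. Otherwise $P$ would be carried by a set whose sections are hyperplanes, and such a set is $Q$-null.

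For a Borel set $B$, let $B_d$ be the event that the section of $B$ at $x_{>d}$ has positive Lebesgue measure. Then $B^*=\liminf_dB_d$ is a tail event. Under either law, $B\setminus B^*$ is null, and $B^*$ is null if $B$ is. So $P(B)=0<Q(B)$ would give $P(B^*)=0$ and $Q(B^*)=1$. Hence $Q\ll P$.

The same argument gives $P\ll Q$ once we know that $P$ has a trivial tail. Let $\mathcal H_d$ be the closed span of $x_{>d}$ in $L^2(P)$. A nonzero element of $\bigcap_d\mathcal H_d$ has a tail measurable version. That version would be constant under $Q$ and atomless under $P$, contradicting $Q\ll P$. Thus the projection on $\mathcal H_d$ of any finite linear combination $\xi$ of the coordinates tends to zero. It follows that $\EE_P[e^{\mathrm i\xi}|x_{>d}]\to\EE_Pe^{\mathrm i\xi}$. These exponentials span $L^2(P)$, so the tail is trivial.

\subsubsection{Part (b)}

Suppose that $Z_k$ is a function of the other coordinates. Let $T_k(z)=\max\{z,2z\}$ and $T_i=\id$ for $i\ne k$. The two laws coincide on $\{x_k\le0\}$ and are singular on $\{x_k>0\}$.

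In the equicorrelated case, write $Z_i=(\xi_0+\xi_i)/\sqrt2$ with independent standard normals $\xi_i$. Let $t_i=\sqrt{\log i}$. Let $T_i$ be the identity up to $t_i$ and have slope $i^3$ beyond it. By (\ref{eq:mills}), the series
\[
\sum_i\PP(Z_i>t_i|\xi_0)=\sum_i\bPhi\big(\sqrt{2\log i}-\xi_0\big)
\]
converges if $\xi_0<0$ and diverges if $\xi_0>0$. The first case shows that $T(Z)=Z$ with positive probability, so the laws are not singular. In the second case $Z_i>t_i$ infinitely often, while $t_i<Z_i\le t_i+i^{-2}$ only finitely often. Thus $T_i(Z_i)>i$ infinitely often, which is a null event for $\gamma_\Sigma$.
\qed

\section{Proofs for Section~\ref{sec:finite}}

\subsection{Proof of Lemma~\ref{lem:hell}}
\label{sec:pf_hell}

A change of variables gives
\begin{equation}
H^2(T_\#\gamma,\gamma)=\int(\sqrt r-1)^2\,d\gamma,\qquad r=\frac{T'\,\phi\circ T}{\phi}=T'e^{-zh-h^2/2}.
\label{eq:r}
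\end{equation}
We use the bounds
\begin{equation}
(x-1)^2\le9(\sqrt x-1)^2\quad(0\le x\le4),\qquad x-1\le3(\sqrt x-1)^2\quad(x>4).
\label{eq:elem}
\end{equation}

\subsubsection{Part (a)}

By symmetry it suffices to work on $[0,t]$. Put $\theta(z)=\bPhi(T(z))/\bPhi(z)-1$. Since $\bPhi(T(z))=\int_z^\infty r\,d\gamma$, the triangle inequality in $L^2$ gives
\[
\Big|\sqrt{\bPhi(T(z))}-\sqrt{\bPhi(z)}\Big|\le\sqrt\varepsilon\le\tfrac14\sqrt{\bPhi(z)}.
\]
So $|\theta|\le3/4$, and $\omega|h|\le C|\theta|$ by (\ref{eq:quant}).

In the variable $p=\bPhi(z)$, the function $\theta$ is the average of $r-1$ over $(0,p)$. By (\ref{eq:elem}) and Hardy's inequality, the average of $(r-1)\1\{r\le4\}$ has squared $L^2$ norm at most $36\varepsilon$. The average of $(r-1)\1\{r>4\}$ is at most $3\varepsilon/p$, whose square has integral at most $\varepsilon$ over $p\ge16\varepsilon$. Hence $\int_0^t\omega^2h^2\,d\gamma\le C\varepsilon$. As $\omega|h|$ is bounded on $[0,t]$, (\ref{eq:r}) gives $|\sqrt{T'}-1|\le C|\sqrt r-1|+C\omega|h|$ there. This proves (a).

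\subsubsection{Part (b)}

Let $\varepsilon$ be the quantity in brackets. We may assume that $\varepsilon<1/2$, and decrease $t$ until $\bPhi(t)=\varepsilon$. Define
\begin{equation}
u=(T'-1)\1\{T'\le4,\ |z|\le t\},\qquad v=(T'-1)\1\{T'>4,\ |z|\le t\},
\label{eq:uv}
\end{equation}
and let $U,V$ be their primitives vanishing at zero. Then $h=U+V$ on $[-t,t]$. By (\ref{eq:elem}) and (\ref{eq:hardy}),
\begin{equation}
\int\big(u^2+v+\omega^2U^2+\omega|V|\big)\,d\gamma\le C\varepsilon.
\label{eq:UV}
\end{equation}
For $|z|\le t$, the Cauchy--Schwarz inequality and (\ref{eq:mills}) give
\[
\omega^2U^2+\omega|V|\le C\varepsilon\,\omega/\phi\le C\varepsilon/\bPhi(|z|)\le C.
\]
Thus $\omega|h|\le C$ on $[-t,t]$, and on this interval (\ref{eq:r}) yields
\[
(\sqrt r-1)^2\le C\big[(\sqrt{T'}-1)^2+\omega^2U^2+\omega|V|\big].
\]
The right side has integral at most $C\varepsilon$ over $[-t,t]$. The rest of the integral in (\ref{eq:r}) is at most
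\[
\int_{|z|>t}(1+r)\,d\gamma=2\bPhi(t)+\bPhi(T(t))+\Phi(T(-t))\le C\varepsilon,
\]
where we used $\omega(t)|h(\pm t)|\le C$.
\qed

\subsection{Proof of Lemma~\ref{lem:split}}
\label{sec:pf_split}

If $\varepsilon$ exceeds a small absolute constant, take $W=0$ and $E=\emptyset$. Otherwise choose an increasing affine $B$ with $H^2((BT)_\#\gamma,\gamma)<\varepsilon$. The two distribution functions differ by at most $\sqrt\varepsilon$, so $BT(z)=z+O(\sqrt\varepsilon)$ for $z=0,\pm1$. Hence $T^\circ=(BT)^\circ$ is obtained from $BT$ by an affine map whose coefficients are within $O(\sqrt\varepsilon)$ of those of the identity. It follows that $H^2(T^\circ_\#\gamma,\gamma)\le C\varepsilon$. Replacing $T$ by $T^\circ$ does not change $S$, so we assume that $T=T^\circ$.

Apply Lemma~\ref{lem:hell}(a) with $C\varepsilon$ in place of $\varepsilon$. With the resulting $t$, define $u,v,U,V$ by (\ref{eq:uv}). Then (\ref{eq:UV}) holds again. Let $b_0+b_1z$ be the projection of $U$ on the affine functions in $L^2(\gamma)$, so that $|b_j|\le C\sqrt\varepsilon$. We have
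\[
\omega\big|U-h\1\{\omega|h|\le1\}\big|\le\omega|V|+2\omega^2U^2+2\cdot\1\{|z|>t\}.
\]
To check this when $|z|\le t$ and $\omega|h|>1$, note that either $\omega|U|\ge1/2$ or $|U|\le|V|$. The other cases are immediate. Integration gives $|a_j-b_j|\le C\varepsilon$. Therefore $|a_j|\le C\sqrt\varepsilon$, and $H^2(T_\#\gamma,A_\#\gamma)\le C\varepsilon$ by the triangle inequality.

Now $S=\id+(h-a_0-a_1z)/(1+a_1)$. Take
\[
W=\frac{U-b_0-b_1z}{1+a_1},\qquad E=\{|z|\le t,\ 1/4\le T'\le4\}.
\]
The bounds on $\gamma(E^c)$, $W$ and $W'$ follow from Lemma~\ref{lem:hell}(a) and (\ref{eq:UV}). On $E$ we have $|R|\le2|V|+C\varepsilon\omega$, which gives the bound on $R$. Also on $E$, we have $S'=(1+u)/(1+a_1)\in[1/6,8]$ and $W'=S'-1+O(\varepsilon)$. Hence
\[
|W'-\log S'|\le C(S'-1)^2+C\varepsilon\le C(u^2+\varepsilon),
\]
and (\ref{eq:UV}) completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:equiv}}
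\label{sec:pf_equiv}

Write $Q=T_\#\gamma_\Sigma$, and $|y|_d^2=y^T\Omega_dy$ for a vector restricted to its first $d$ coordinates.

\subsubsection{Sufficiency}

Apply Lemma~\ref{lem:split} to $T_i$ with $\varepsilon_i=\kappa(T_i)+2^{-i}$, and evaluate $W_i$, $R_i$ and $S_i$ at $Z_i$. At the point $T(Z)$, the log density ratio of the $d$-dimensional marginals of $Q$ and $\Gamma$ equals $\frac12|S|_d^2-\frac12|Z|_d^2-\sum_{i\le d}\log S_i'$. We group its terms as in Ramer's formula \cite{Ram}:
\begin{equation}
\Big(W^T\Omega_dZ-\sum_{i\le d}W_i'\Big)+R^T\Omega_dZ+\frac12|W+R|_d^2+\sum_{i\le d}(W_i'-\log S_i').
\label{eq:llr}
\end{equation}
We show that (\ref{eq:llr}) is bounded in probability, uniformly in $d$.

Let $w_k\in\RR^d$ collect the coefficients of $W_1,\dots,W_d$ on the $k$th normalized Hermite polynomial. Then $w_0=w_1=0$. By Schur's inequality, $\|\Omega_d\circ\Sigma_d^{\circ k}\|\le\Lambda$ for all $k\ge2$. Mehler's formula gives
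\[
\EE|W|_d^2=\sum_{k\ge2}w_k^T(\Omega_d\circ\Sigma_d^{\circ k})w_k\le\Lambda\sum_i\EE W_i^2\le C\Lambda\sum_i\varepsilon_i.
\]
By Gaussian integration by parts, the first term of (\ref{eq:llr}) has second moment $\EE|W|_d^2+\sum_{i\le d}\EE W_i'^2$. This is bounded too.

The variable $[\Omega_dZ]_i-Z_i$ is independent of $Z_i$ and has variance at most $\Lambda$. Therefore
\[
\EE\Big[\Big(|R_i|\,\big|[\Omega_dZ]_i\big|+|R_i|+|W_i'-\log S_i'|\Big)\1\{Z_i\in E_i\}\Big]\le C(1+\sqrt\Lambda)\varepsilon_i.
\]
We also have $|R|_d\le\sqrt\Lambda\sum_{i\le d}|R_i|$. For large $n$, with probability arbitrarily close to one, $Z_i\in E_i$ for all $i>n$. The finitely many terms with $i\le n$ are bounded in probability uniformly in $d$, because $\operatorname{Var}[\Omega_dZ]_i\le\Lambda$. So (\ref{eq:llr}) is bounded in probability.

Thus for every $\delta>0$ there is $L$ with $Q(B)\le L\,\Gamma(B)+\delta$ for all cylinder sets $B$. This extends to Borel sets, and so $Q\ll\Gamma$.

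For the reverse relation, note that $\kappa(T_i^{-1}A_i)\le H^2(A_{i\#}\gamma,T_{i\#}\gamma)\le C\varepsilon_i$. Applying what we have proved to the maps $T_i^{-1}A_i$, we find a Gaussian law $\Gamma'$ with
\[
\gamma_\Sigma=(T^{-1})_\#Q\ll(T^{-1})_\#\Gamma\ll\Gamma'.
\]
The two outer laws are equivalent by (FH). Hence $(T^{-1})_\#\Gamma\ll\gamma_\Sigma$, that is, $\Gamma\ll Q$.

\subsubsection{Necessity}

Suppose that Assumption~\ref{ass:1} fails. The uniform boundedness principle gives $b\in\ell^2$ with
\begin{equation}
\sup_d\,b_{\le d}^T(\Omega_d\circ\Sigma_d\circ\Sigma_d)b_{\le d}=\infty.
\label{eq:unb}
\end{equation}
Scale $b$ so that $\sum b_i^2\le1/32$. Let $T_i(z)=z+b_i(z^2-1)$ for $|b_iz|\le1/4$, continued with slope one. This map is regular, and $\kappa(T_i)\le Cb_i^2$ by Lemma~\ref{lem:hell}(b) with $t\to\infty$. Put $G_i=b_i(Z_i^2-1)$. By Chebyshev's inequality, $T(Z)=Z+G$ with probability at least $1/2$.

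Suppose that $Q$ is equivalent to a Gaussian law $P$ with mean $m$. Let $L$ and $\tilde L$ be the lower triangular matrices with positive diagonals that whiten $\gamma_\Sigma$ and $P$. Put $\zeta=LZ$ and $\tilde\zeta=\tilde L(T(Z)-m)$. Given $Z_{<i}$, the variable $\tilde\zeta_i$ is a regular function of the standard normal $\zeta_i$. Its conditional law is at squared Hellinger distance $\eta_i$ from $\gamma$, with $\eta_i$ as in (KLS). Lemma~\ref{lem:hell}(a) gives
\[
\EE\big[\min\{1,(\tilde\zeta_i-\zeta_i)^2\}\,\big|\,Z_{<i}\big]\le C\eta_i.
\]
By (KLS) and (L), $\sum(\tilde\zeta_i-\zeta_i)^2<\infty$ almost surely. Consequently the quartic polynomials
\[
p_d=\sum_{i\le d}\big[\tilde L(Z+G-m)-LZ\big]_i^2
\]
are bounded by one constant on an event of probability at least $1/4$.

The Carbery--Wright inequality \cite{CW} states that $\PP(|p|\le a\,\EE|p|)\le Ca^{1/4}$ for every nonzero polynomial $p$ of degree at most four in a standard Gaussian vector. Hence $\sup_d\EE p_d<\infty$. Put $J=\tilde LL^{-1}$. Constants, linear functions of $Z$ and the $G_i$ are mutually orthogonal, so
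\[
\EE p_d\ge\sum_{i,j\le d}[J-I]_{ij}^2+\EE\|J_dL_dG_{\le d}\|^2.
\]
Thus $J-I$ is Hilbert--Schmidt. Being triangular with positive diagonal, $J$ is injective on $\ell^2$, and hence invertible by the Fredholm alternative. Triangularity also gives $\|J_d^{-1}\|\le\|J^{-1}\|$. It follows that
\[
\EE\|L_dG_{\le d}\|^2=\EE|G|_d^2=2\,b_{\le d}^T(\Omega_d\circ\Sigma_d\circ\Sigma_d)b_{\le d}
\]
is bounded, which contradicts (\ref{eq:unb}).
\qed

\section{Proofs for Section~\ref{sec:infinite}}
\label{sec:pf_infinite}

\subsection{Proof of Lemma~\ref{lem:test}}
\label{sec:pf_test}

Define $t_k$ by $\bPhi(t_k)=2^{-k-1}$ for $k\ge0$. The points $\pm t_k$ divide $\RR$ into cells. By (\ref{eq:mills}), the cell containing $z$ has length at most $C/\omega(z)$, so $\phi$ varies by a bounded factor on it. On each cell $I$ set
\[
g=\min\Big\{1,\ \frac1{|I|}\int_I(\sqrt{T'}-1)^2\,dz\Big\}.
\]
If $T$ is a translation, then $g=0$ and there is nothing to prove. Assume that it is not.

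\subsubsection{Part (a)}

Let $\varepsilon=\int g\,d\gamma>0$. We may assume that $\varepsilon<1/4$. Let $k$ be the largest integer with $2^{-k-1}>\varepsilon$. Every cell inside $[-t_k,t_k]$ has mass greater than $\varepsilon$, so $g<1$ on it. Hence $\int_{-t_k}^{t_k}(\sqrt{T'}-1)^2\,d\gamma\le C\varepsilon$. Also $\bPhi(t_k)\le2\varepsilon$. Now apply Lemma~\ref{lem:hell}(b) to $T-T(0)$.

\subsubsection{Part (b)}

Choose $L\ge1$ with $\sigma_0^{-1}e^{-L^2/2}\le\delta$. If $|z-m|>L\omega(z)$, the density of $N(m,\sigma^2)$ at $z$ is at most $\delta\phi(z)$. Call a cell \emph{near} if it contains a point with $|z-m|\le L\omega(z)$. The other cells contribute at most $\delta\int g\,d\gamma$.

For the near cells, change variables to $w=(z-m)/\sigma$, and put $S(w)=(T(m+\sigma w)-\nu)/\sigma$. Then $S'(w)=T'(z)$, and the squared Hellinger distance in the statement is $\eta=H^2(S_\#\gamma,\gamma)>0$. We may assume that $\eta\le1/64$, and we define $t$ by $\bPhi(t)=16\eta$.

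On a near cell, $\omega(w)\le C'\omega(z)$. In the new variable the cell therefore has length at most $C'/\omega(w)$, and $\phi(w)$ varies by a factor at most $C'$ on it. By Lemma~\ref{lem:hell}(a), the near cells inside $[-t,t]$ contribute at most
\[
C'\int_{-t}^t(\sqrt{S'}-1)^2\,d\gamma\le C'\eta.
\]
Those outside $(-t,t)$ contribute at most $2\bPhi(t)=32\eta$. At most two near cells remain. Each contains $t$ or $-t$, and so has mass at most $C'\phi(t)/\omega(t)\le C'\eta$.
\qed

\subsection{Proof of Theorem~\ref{thm:sing}}
\label{sec:pf_sing}

\subsubsection{Sufficiency}

Assumption~\ref{ass:2} extends to Borel functions $f_i:\RR\to[0,1]$:
\begin{equation}
\sum\EE f_i(Z_i)=\infty\quad\Longrightarrow\quad\sum f_i(Z_i)=\infty\ \text{ almost surely}.
\label{eq:bcf}
\end{equation}
To see this, take independent uniform variables $\theta_i$ on $(0,1)$, independent of $Z$, and let $B_i=\{f_i>\theta_i\}$. The variables $\gamma(B_i)$ are independent and bounded, and their means have infinite sum. So $\sum\gamma(B_i)=\infty$ almost surely, and hence $\theta_i<f_i(Z_i)$ infinitely often. Conditioning on $Z$ and using the first Borel--Cantelli lemma gives (\ref{eq:bcf}).

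Suppose that $\sum\kappa(T_i)=\infty$ and that $Q=T_\#\gamma_\Sigma$ is not singular to a Gaussian law $P$. The finite-dimensional marginals of $P$ are then nondegenerate. The conditional law of $x_i$ given the past is $N(\nu_i,\tau_i^2)$ under $P$ and $T_{i\#}N(m_i,\sigma_i^2)$ under $Q$. The means depend on the past, but $\tau_i>0$ and $\sigma_i$ do not, and $0<\inf_j\sigma_j\le\sigma_i\le1$.

Let $g_i$ be the function that Lemma~\ref{lem:test} assigns to the deterministic map $\sigma_iT_i/\tau_i$. Put $e_i=\EE g_i(Z_i)$ and $b_i=\EE[g_i(Z_i)|Z_{<i}]$. The lemma gives $\sum e_i=\infty$ and, for every $\delta\in(0,1]$,
\[
b_i\le C'(\delta)\,\eta_i+\delta e_i.
\]
By (KLS), $\sum\eta_i<\infty$ with positive probability. On that event $\sum_{i\le n}b_i/\sum_{i\le n}e_i\to0$. By Egorov's theorem the convergence is uniform on an event $F$ of positive probability.

Choose $0=n_0<n_1<\cdots$ such that the sums $M_k=\sum_{i\le n_k}e_i$ satisfy, for $k\ge1$,
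\[
M_k\ge\max\{1,2M_{k-1}\},\qquad\sum_{i\le n_k}b_i\le2^{-k}M_k\ \text{ on }F.
\]
Let $f_i=g_i/M_k$ for $n_{k-1}<i\le n_k$. Each block contributes at least $1/2$ to $\sum\EE f_i(Z_i)$, so this series diverges. On $F$, however, $\sum\EE[f_i(Z_i)|Z_{<i}]\le1$. By (L), $\sum f_i(Z_i)$ converges almost surely on $F$. This contradicts (\ref{eq:bcf}).

\subsubsection{Necessity}

Let $(B_i)$ violate Assumption~\ref{ass:2}. Enlarging $B_i$ by a set of measure at most $2^{-i}$, we may assume that it is open. After emptying finitely many of the sets, the event $F=\{Z_i\notin B_i\text{ for all }i\}$ has positive probability.

Choose a finite union $B_i'\subset B_i$ of disjoint compact intervals with $\gamma(B_i')\ge\gamma(B_i)/2$. Cut each interval into $2n$ pieces of equal $\gamma$-mass. Let $\chi$ alternate between $1$ and $-1$ on these pieces and vanish elsewhere. Let $T_i$ be the regular map that carries $\gamma$ to the density $q=(1+\chi/2)\phi$. It is the identity off $B_i'$. Hence $T(Z)=Z$ on $F$, and $T_\#\gamma_\Sigma$ is not singular to $\gamma_\Sigma$.

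As $f$ ranges over all normal densities, the functions $\sqrt{f\phi}$ form a relatively compact subset of $L^1$. Indeed, they depend continuously on the parameters of $f$, and they tend to zero when the parameters leave every compact set. Since $\chi\to0$ weakly as $n\to\infty$, we get $\int\chi\sqrt{f\phi}\to0$ uniformly in $f$. For $n=n(i)$ large and every such $f$,
\[
\int(\sqrt q-\sqrt f)\,\chi\sqrt\phi=\frac{\sqrt{3/2}-\sqrt{1/2}}2\,\gamma(B_i')-\int\chi\sqrt{f\phi}\ge\frac{\gamma(B_i')}4.
\]
The Cauchy--Schwarz inequality gives $\kappa(T_i)\ge\gamma(B_i')/16$. So $\sum\kappa(T_i)=\infty$.
\qed

\appendix

\section{Auxiliary Gaussian estimates}

For $t\ge0$, the standard bounds on Mills' ratio and Dawson's integral read
\begin{equation}
c\,\frac{\phi(t)}{\omega(t)}\le\bPhi(t)\le C\,\frac{\phi(t)}{\omega(t)},\qquad\int_0^t\frac{dz}{\phi(z)}\le\frac C{\omega(t)\phi(t)}.
\label{eq:mills}
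\end{equation}
Thus the derivative of $-\log\bPhi$ is comparable to $\omega$ on $[-2,\infty)$. A shift of $z\ge0$ by $O(1/\omega(z))$ changes $\phi(z)$ and $\bPhi(z)$ by bounded factors. Conversely, for $z\ge0$,
\begin{equation}
\bPhi(z+h)=(1+\theta)\bPhi(z),\quad|\theta|\le3/4\quad\Longrightarrow\quad\omega(z)|h|\le C|\theta|.
\label{eq:quant}
\end{equation}
Indeed, $z+h\ge-2$, and integrating the derivative of $\log\bPhi$ gives first $|h|\le C$ and then (\ref{eq:quant}).

If $U$ is locally absolutely continuous and $U(0)=0$, then
\begin{equation}
\int\omega|U|\,d\gamma\le C\int|U'|\,d\gamma,\qquad\int\omega^2U^2\,d\gamma\le C\int U'^2\,d\gamma.
\label{eq:hardy}
\end{equation}
The first inequality follows from Fubini's theorem and $\int_t^\infty\omega\phi\le C\phi(t)$. By Muckenhoupt's criterion \cite{Muc}, the second holds provided that $\sup_{t>0}\int_t^\infty\omega^2\phi\cdot\int_0^t\phi^{-1}$ is finite. This follows from (\ref{eq:mills}) and $\int_t^\infty\omega^2\phi\le C\omega(t)\phi(t)$.

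\end{document}
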